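# When Can Optimal Reinsurance Under Non-Concave Distortion Risk Measures Be Solved Layer by Layer?

Claude

*Autonomous unpublished manuscript*

**Abstract** An insurer and its reinsurers divide a loss into non-negative, possibly randomized shares. Each party uses a left-continuous distortion function that need not be concave. This paper studies when the minimal total cost is the distortion risk measure generated by the inf-convolution $k$ of these functions. If $k$ is continuous and piecewise convex or concave, this layer formula is a lower bound for all losses exactly when two explicit conditions hold. If $k$ also has no affine piece, the formula is exact for all losses precisely when a third condition holds as well, and an optimal treaty is then obtained in closed form. When $k$ has affine pieces, the three conditions remain necessary, and they are sufficient after a canonical reduction of the distortions. Finally, with no assumption on $k$, comonotonic treaties attain the optimum for every loss if and only if the second smallest distortion dominates the concave rearrangement of the smallest.

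**Keywords** Comonotonicity, distortion risk measure, inf-convolution, Lidskii inequality, optimal reinsurance.

## 1 Introduction

Let $X\ge0$ be the loss of an insurer. A *treaty* among $n\ge2$ parties is a decomposition $X=Y_1+\cdots+Y_n$ with all $Y_i\ge0$. Party 1 is the insurer and the others are reinsurers. Randomization is allowed, so the probability space may be enlarged when needed.

A *distortion* is an increasing, left-continuous function $g:[0,1]\to[0,\infty)$ with $g(0)=0$. Safety loadings are included, since $g(1)=1$ is not required. With $S_Y(y)=P(Y>y)$ and $q_Y(u)=\mathrm{VaR}_u(Y)=\inf\{y\ge0:S_Y(y)\le u\}$, put
$$\rho_g[Y]=\int_0^\infty g(S_Y(y))\,dy=\int_{[0,1)}q_Y\,dg .$$
Minimizing the retained risk plus the premiums leads to
$$V(X)=\inf\Big\{\sum_{i=1}^n\rho_{g_i}[Y_i]:\ Y_i\ge0,\ \sum_{i=1}^nY_i=X\Big\}.\tag{1}$$

The usual method writes $X=\int_0^\infty \mathbf 1_{\{X>x\}}dx$ and treats each layer separately. The cheapest division of an event of probability $t$ into disjoint parts costs
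$$k(t)=\min\Big\{\sum_i g_i(z_i):\ z_i\ge0,\ \sum_i z_i=t\Big\}.$$
This suggests the *layer formula*
$$V(X)=\rho_k[X]\quad\text{for all }X\ge0.\tag{2}$$

For comonotonic treaties, in which every share is an increasing function of $X$, each layer goes entirely to the cheapest party. The restricted minimum is then $\rho_{\min_i g_i}[X]$ (see [2–4]). Zheng, Cui and Yang [1] removed the monotonicity of the ceded loss, for a piecewise convex or concave $g_1$ and an expected value premium. Their optimal ceded loss may drop to zero several times, yet for continuous loss distributions their minimal value can still be written as $\rho_k[X]$. This raises two questions. For which distortions is (2) true? And when is nothing lost by imposing comonotonicity?

Formulas of type (2) are known for concave distortions [5, 6], for range value-at-risk and VaR-type distortions [7, 8], and for convex distortions [9]. VaR against an arbitrary distortion is treated in [10]. Ghossoub, Ren and Wang [11] observe that the identity is common to the tractable cases and ask whether it holds more generally. They give a counterexample and solve some further classes. The size of the tractable class is also raised as a question in [12]. For the second question, concavity of $\min_i g_i$ is sufficient, and it is necessary when all distortions coincide (see [9, 11]). We know of no earlier necessary and sufficient condition for general heterogeneous distortions in either question.

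This paper proves three results.

1. If $k$ is continuous and piecewise convex or concave, then $V\ge\rho_k$ holds exactly when two conditions, (C1) and (C2), are satisfied. Every such inequality follows from a mixture of inequalities of one elementary type.
2. For the same $k$, formula (2) also requires a third condition (C3). The three conditions characterize (2) when $k$ has no affine piece, and they yield an explicit optimal treaty. Otherwise they yield (2) for certain reduced distortions $\hat g_i\le g_i$ with the same $k$.
3. For arbitrary distortions, the second question has a one-line answer. For two parties it reads $\max(g_1,g_2)\ge(\min(g_1,g_2))^*$, where $^*$ rearranges slopes in decreasing order.

Section 2 states these results and Section 3 proves them. Section 4 concludes, and two auxiliary lemmas are proved in the appendix.

## 2 The Main Results

### 2.1 Preparation Work

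For a set, $|\cdot|$ denotes Lebesgue measure. For $z\in\mathbb R_+^n$, write $|z|=\sum_i z_i$ and $g(z)=\sum_i g_i(z_i)$. Vectors are ordered coordinatewise, and $e_i$ are the unit vectors. Let
$$M(t)=\{z\ge0:\ |z|=t,\ g(z)=k(t)\}.$$
This set is nonempty because $g$ is lower semicontinuous.

The following inequality combines the quantile versions of the eigenvalue inequalities of Weyl and Lidskii (see [13]). Its proof uses the truncation device of Li and Mathias [14]. When $D$ is an interval, it is a case of the inequality in [7].

**Lemma 2.1** *Fix a party $l$ and numbers $\alpha_i\ge0$, $i\ne l$, with sum $A\le1$. For every Borel set $D\subseteq[A,1]$ and every treaty,*
$$\int_Dq_X\le\int_{D-A}q_{Y_l}+\sum_{i\ne l}\int_{\alpha_i}^{\alpha_i+|D|}q_{Y_i}.\tag{3}$$

*Proof* By monotone convergence, assume that the shares are bounded. Write $Y_i=q_{Y_i}(U_i)$ with $U_i$ uniform. Put $c_i=q_{Y_i}(\alpha_i+|D|)$, $c=\sum_{i\ne l}c_i$, and
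$$N=\bigcup_{i\ne l}\{U_i<\alpha_i\},\qquad Z=\sum_{i\ne l}(Y_i-c_i)\mathbf 1_{\{\alpha_i\le U_i<\alpha_i+|D|\}},\qquad X'=Y_l+c+Z.$$
Then $Z\ge0$, $P(N)\le A$, and $X\le X'$ outside $N$. Hence $q_X(t)\le q_{X'}(t-A)$ for $t\ge A$. The function $q_{X'}-q_{Y_l}-c$ is non-negative and has integral $E[Z]$. Therefore
$$\int_Dq_X\le\int_{D-A}q_{X'}\le\int_{D-A}q_{Y_l}+c|D|+E[Z],\tag{4}$$
and the last expression is the right side of (3). ∎

We impose on $k$ a condition modelled on the one used for the insurer's distortion in [1].

**Assumption A** The function $k$ is continuous, $k(1)>0$, and $[0,1]$ is a finite union of intervals on each of which $k$ is convex or concave.

Continuity holds as soon as one $g_i$ is continuous. The piecewise condition holds in the setting of [1], and also whenever the $g_i$ are piecewise linear or, more generally, semialgebraic. Under Assumption A, $k$ is absolutely continuous and the correspondence $M$ has a closed graph.

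Let $\lambda^*=\operatorname{ess\,sup}k'\le\infty$. For a *level* $\lambda<\lambda^*$, let $D_\lambda$ be the union of the maximal open intervals on which $k(t)-\lambda t$ is strictly increasing. It has finitely many components, their closures are disjoint, and $D_\lambda=\{k'>\lambda\}$ up to a null set.

We write a component as $(w,\bar w)$ and call $w$ a *$\lambda$-valley*. The first $\lambda$-valley is denoted by $p(\lambda)$. It is increasing and right-continuous in $\lambda$. For $\lambda<0$ we have $D_\lambda=(0,1)$.

**(C1)** For each $\lambda<\lambda^*$, the set $M(w)$ is a single point $z(w)$ at every $\lambda$-valley $w$, and these points differ in at most one coordinate $l(\lambda)$.

Under (C1), put $\alpha(\lambda)=z(p(\lambda))$, so that
$$z(w)=\alpha(\lambda)+(w-p(\lambda))e_{l(\lambda)}.$$
If $D_\lambda$ is disconnected, we say that party $l(\lambda)$ *leads* at level $\lambda$. Otherwise nobody leads, and we set $l(\lambda)=1$. Define
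$$P_i^\lambda=\begin{cases}D_\lambda-p(\lambda)+\alpha_i(\lambda),& i=l(\lambda),\\ (\alpha_i(\lambda),\,\alpha_i(\lambda)+|D_\lambda|),& i\ne l(\lambda).\end{cases}$$
The two expressions agree when $D_\lambda$ is connected. For $\lambda\ge\lambda^*$, the sets $D_\lambda$ and $P_i^\lambda$ are empty.

Put $K^\lambda(x)=|D_\lambda\cap[0,x]|$ and $G_i^\lambda(x)=|P_i^\lambda\cap[0,x]|$. Then $k=\int_0^\infty K^\lambda d\lambda$, and we define the *reduced distortions*
$$\hat g_i(x)=\int_0^\infty G_i^\lambda(x)\,d\lambda .\tag{5}$$
The integrand is measurable because the first and last valleys are Borel in $\lambda$ and $M$ has a closed graph. Each $\hat g_i$ is continuous by dominated convergence. The remaining conditions are the following.

**(C2)** $g_i\ge\hat g_i$ for every $i$.

**(C3)** If $\mu<\nu$ and $D_\nu$ meets two components of $D_\mu$, then $\alpha_i(\mu)=\alpha_i(\nu)$ for all $i\ne l(\mu)$.

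None of the three conditions involves a loss distribution.

Next we describe the treaties that will be optimal. Their data are a number $t_0\in[0,1]$, an increasing path $\gamma:[0,t_0]\to\mathbb R_+^n$ with $|\gamma(t)|=t$, a decreasing function $\varphi:(t_0,1]\to[0,t_0]$, and a Borel map $j:(t_0,1]\to\{1,\dots,n\}$.

Write $X=q_X(U)$ with $U$ uniform. Choose a random party $J$ with $P(U<t,J=i)=\gamma_i(t)$ for $t\le t_0$. The *folded treaty* is
$$\begin{aligned}\widetilde X&=\big|\{x\ge0:\ S_X(x)>t_0,\ \varphi(S_X(x))\le U<S_X(x)\}\big|,\\ Y_i&=(X-\widetilde X)\mathbf 1_{\{J=i\}}+\int_0^{\widetilde X}\mathbf 1_{\{j(S_X(x))=i\}}\,dx .\end{aligned}\tag{6}$$
The amount $\widetilde X$ equals $X$ for small losses, where $U\ge t_0$, and decreases as the loss grows further. It is divided in ordinary layers, while the excess $X-\widetilde X$ is paid by a single party. Other combinations of comonotonic and counter-monotonic sharing appear in [7, 12, 15].

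### 2.2 The Solution of the Characterization Problems

**Theorem 2.2** *Under Assumption A, the inequality*
$$\rho_k\Big[\sum_iY_i\Big]\le\sum_i\rho_{g_i}[Y_i]\tag{7}$$
*holds for all $Y_1,\dots,Y_n\ge0$ if and only if* (C1) *and* (C2) *hold.*

**Theorem 2.3** *Suppose that Assumption A holds.*

(i) *The layer formula* (2) *implies* (C1)–(C3). *If* (C1) *and* (C2) *hold but* (C3) *fails, then $V(X)>\rho_k[X]$ for $X$ uniform on $[0,1]$.*

(ii) *If* (C1)–(C3) *hold, then $\hat g_1,\dots,\hat g_n$ have inf-convolution $k$ and satisfy* (2). *For these distortions and every $X$, a folded treaty is optimal. Its data are*
$$t_0=\sup_{\lambda<\lambda^*}p(\lambda),\qquad \varphi(t)=\sup\{p(\lambda):D_\lambda\cap(t,1)\ne\emptyset\}\ \ (t_0<t<1),\qquad\varphi(1)=\varphi(1-),$$
*a path $\gamma$ through the points $z(w)$ for all valleys $w\le t_0$, and the least index $j=j(t)$ that minimizes the cost of the vector $\gamma(\varphi(t))+(t-\varphi(t))e_j$.*

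(iii) *If $k$ is not affine on any interval, then* (2) *holds for the original distortions if and only if* (C1)–(C3) *hold. In that case the treaty in* (ii), *with $j(t)$ computed from the original distortions, is optimal for every $X$.*

For a distortion $h$, define its *concave rearrangement* by $h^*(0)=0$ and
$$h^*(x)=\sup\Big\{\sum_r\big(h(b_r)-h(a_r)\big)\Big\},\qquad x>0.$$
The supremum is over finite families of disjoint intervals $[a_r,b_r)\subseteq[0,1]$ of total length at most $x$. Let $g_{(1)}(x)\le g_{(2)}(x)$ be the two smallest of the numbers $g_i(x)$, counted with multiplicity.

**Theorem 2.4** *Let $g_1,\dots,g_n$ be arbitrary distortions. Problem* (1) *has a comonotonic solution for every $X\ge0$ if and only if*
$$g_{(2)}\ge (g_{(1)})^*.\tag{8}$$

For identical distortions, (8) reduces to the classical equivalence of subadditivity and concavity.

**Remark 2.5** 1) For $n=2$, formula (2) is equivalent to $V$ being a distortion risk measure at all. Indeed, if $Y_1+Y_2=\mathbf 1_B$, then $S_{Y_1}(y)+S_{Y_2}(1-y)=P(B)$ for almost all $y\in(0,1)$. Hence $V(\mathbf 1_B)=k(P(B))$ (compare [11]).

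2) If $g_2,\dots,g_n$ are concave, then $V\le\rho_k$. To see this, divide each layer optimally, give party 1 the part with the smallest values of $U$, and use subadditivity for the other parties. For such premiums and under Assumption A, (2) is therefore equivalent to (C1) and (C2), even if $k$ has affine pieces.

**Example 2.6** (Expected value premium) Let $g_2(x)=(1+\beta)x$, and let $g_1$ be as in [1]. Just before a positive valley $w$, the slope of $k$ is below $1+\beta$, so $z(w)=(w,0)$. Thus $\hat g_1=k\le g_1$ and $\hat g_2=k^*\le g_2$. All three conditions hold, however often $g_1$ changes curvature.

In the next three examples, a list in brackets gives the slopes of a continuous distortion on consecutive intervals of equal length. A common factor normalizes $g_1$ if desired.

**Example 2.7** (A folded optimum) Let $g_1=[2,1,5,4,3,2]$ and $g_2=[4,3,5,2,2,1]$. Then $k=[2,1,4,3,5,2]$, conditions (C1)–(C3) hold, and $\hat g_i=g_i$. Since $g_1\le g_2$, buying no reinsurance is optimal among comonotonic treaties. For a uniform loss, it is strictly better, and optimal among all treaties, to cede
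$$(X-\tfrac16)\mathbf 1_{\{1/3<X<2/3\}}.$$

**Example 2.8** (Failure of (C3)) Let $g_1=[2,1,0,2,1]$ and $g_2=[1,2,2,1,0]$. Then $k=[1,2,0,1,2]$, (C1) holds and $\hat g_i=g_i$. Party 1 leads at all levels in $[0,2)$, but $\alpha_2$ jumps from $0$ to $1/5$ at level 1. So (7) holds and (2) fails.

**Example 2.9** (Stop-loss without concavity) Let $g_1=[4,3,1,2]$ and $g_2=[3,4,2,1]$. Neither is concave, and neither is $g_{(1)}=[3,4,1,2]$. However, $g_{(2)}=[4,3,2,1]=(g_{(1)})^*$. The stop-loss treaty with retention $q_X(1/2)$ is therefore optimal among all treaties, for every $X$.

**Example 2.10** (Affine pieces) The extra hypothesis in Theorem 2.3(iii) cannot be omitted. Let $g_1(x)=\lceil2x\rceil/2$. Let $g_2(x)=x$ for $x\le1/2$ and $g_2(x)=1$ otherwise. Then $k(x)=\hat g_i(x)=x$, and (C1)–(C3) hold. In a treaty of finite cost $E[X]$, the share $Y_1$ takes at most two values and $Y_2$ has an atom, so $X$ has an atom. For a uniform loss the infimum (1) is attained, as shown in Section 3. Hence (2) fails.

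## 3 Proofs

Assumption A is in force until the proof of Theorem 2.4. Write $\kappa(F)=\int_Fk'$.

Call $t$ *$\lambda$-high* if $t\in[w,\bar w)$ for some component of $D_\lambda$, and *$\lambda$-low* if $t\notin(w,\bar w]$ for every component. For small $\delta>0$,
$$k(t+\delta)-k(t)>\lambda\delta\ \text{ if $t$ is high},\qquad k(t)-k(t-\delta)\le\lambda\delta\ \text{ if $t>0$ is low}.\tag{9}$$
Only the right endpoints $\bar w$ are neither high nor low. A $\mu$-valley is $\lambda$-high for $\lambda\le\mu$ and $\lambda$-low for $\lambda\ge\mu$.

We begin with two consequences of (7).

**Lemma 3.1** *Assume* (7). *Let $s\le t$, $x\in M(s)$ and $y\in M(t)$.*

(a) *If $s$ is $\lambda$-low and $t$ is $\lambda$-high, then $x\le y$.*

(b) *If $s$ is $\lambda$-high and $t$ is $\lambda$-low, then $y_i>x_i$ for at most one $i$.*

*Proof* Take events $B\subseteq B'$ of probabilities $s$ and $t$. Partition $B$ into sets $B_i$ of probabilities $x_i$. Let each party with $y_i<x_i$ release a part of probability $x_i-y_i$. Distribute the released parts and $B'\setminus B$ among the other parties, so as to obtain a partition $(B_i')$ of $B'$ with probabilities $y_i$.

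For each $i$, the sets $B_i$ and $B_i'$ are nested. The treaty $Y_i=\mathbf 1_{B_i}+\mathbf 1_{B_i'}$ therefore costs $k(s)+k(t)$. This cost is unchanged if the values of one share are exchanged on two events of probability $\delta$.

(a) Suppose $x_i>y_i$. Exchange the values of $Y_i$ on a small part of $B_i\setminus B_i'$ and a small part of the complement of $B'$. The new total loss has $\rho_k$-value $k(s-\delta)+k(t+\delta)$. By (9), this contradicts (7).

(b) If $s=t$, apply (a). If $s<t$ and two coordinates increase, arrange that both parties receive positive parts of $B'\setminus B$. Exchange the values of one of their shares on small subsets of these two parts. The new $\rho_k$-value is $k(s+\delta)+k(t-\delta)$, again a contradiction. ∎

**Lemma 3.2** *Assume* (7) *and fix $i$. Let $0\le z^1\le\cdots\le z^m$ with $t_r=|z^r|\le1$. Let $\ell_r\ge0$ satisfy*
$$\ell_r\le\sum_{j\ne i}(z_j^{r+1}-z_j^r)\quad(r<m),\qquad \ell_m\le1-t_m.$$
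*Then, for $F=\bigcup_r(t_r,t_r+\ell_r)$,*
$$g_i(z_i^m+|F|)-g_i(z_i^m)\ge\kappa(F)-\sum_r\big(g(z^r)-k(t_r)\big).$$

*Proof* Choose events $B_j^1\subseteq\cdots\subseteq B_j^m$ of probabilities $z_j^r$, with the $B_j^m$ disjoint, and put $B^r=\bigcup_jB_j^r$. Choose events $E_r$ of probabilities $\ell_r$, with $E_r\subseteq\bigcup_{j\ne i}(B_j^{r+1}\setminus B_j^r)$ for $r<m$ and $E_m$ disjoint from $B^m$.

Give party $j$ the share $\sum_r\mathbf 1_{B_j^r}$, and add $\sum_r\mathbf 1_{E_r}$ to the share of party $i$. The cost is
$$\sum_rg(z^r)-g_i(z_i^m)+g_i(z_i^m+|F|).$$
The total loss is the sum of the indicators of the nested events $B^r\cup E_r$. Its $\rho_k$-value is $\sum_rk(t_r+\ell_r)$, and (7) gives the claim. ∎

Given (C1), say that a vector $z\ge0$ with $|z|=t\le1$ *fits* the level $\lambda<\lambda^*$ if one of the following holds:

- (F1) $t\in[w,\bar w]$ and $z\ge z(w)$ for some component $(w,\bar w)$ of $D_\lambda$;
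- (F2) $z\le z(w)$ for some $\lambda$-valley $w$ with $D_\lambda\cap(t,w)=\emptyset$;
- (F3) $D_\lambda\cap(t,1)=\emptyset$, and $z_i>\alpha_i(\lambda)$ for at most one $i$.

**Lemma 3.3** *Assume* (7). *Then* (C1) *holds, together with the following statements.*

(a) *If $\mu\le\nu$, $w$ is a $\mu$-valley, $v$ is a $\nu$-valley and $w\le v$, then $z(w)\le z(v)$. The function $\alpha$ is increasing and right-continuous.*

(b) *If $\mu<\nu$ and $D_\nu$ meets two components of $D_\mu$, then $l(\mu)=l(\nu)$.*

(c) *Every $z\in M(t)$ fits $\lambda$, unless $t$ is the right endpoint of a component of $D_\lambda$.*

(d) *For every $z\ge0$ with $|z|\le1$, we have $\sum_iG_i^\lambda(z_i)\ge K^\lambda(|z|)$, with equality if $z$ fits $\lambda$.*

*Proof* Lemma 3.1(a) shows that the minimizers at the $\lambda$-valleys are unique and increasing. By Lemma 3.1(b), the first and last of them differ in at most one coordinate. This is (C1).

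Parts (a) and (c) also follow from Lemma 3.1, with $s=p(\lambda)$ in the case (F3). Right-continuity of $\alpha$ follows from that of $p$ and the closed graph of $M$.

For (b), choose $\mu$-valleys $w,w'$ and $\nu$-valleys $v,v'$ with $w\le v<w'\le v'$. Put $l=l(\mu)$. For $i\ne l$ we have $z_i(w')=z_i(w)\le z_i(v)$. Since $w'>v$, it follows that $z_l(v)<z_l(w')\le z_l(v')$. Hence $l(\nu)=l$.

The inequality in (d) is Lemma 2.1 for indicators of disjoint events. At $z=z(w)$, equality holds by definition. It extends to (F1) and (F2) because each $G_i^\lambda$ is increasing and 1-Lipschitz. Under (F3), at most one summand is nonzero, and it is at most $|D_\lambda|=K^\lambda(t)$. ∎

**Lemma 3.4** *Assume* (7), *and put $d_i=g_i-\hat g_i$. Then $d_i(z_i(w))=0$ for every party $i$ and every valley $w$.*

*Proof* By Lemma 3.3(c), $z(w)$ fits every level. Integrating (d) gives $\sum_id_i(z_i(w))=0$. Only one coordinate varies among the $\lambda$-valleys. Hence $d_i(z_i(w))$ has the same value $\delta_i(\lambda)$ at all of them. Clearly $\delta_i(\lambda)=0$ for $\lambda<0$.

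Let $\mu<\nu<\lambda^*$ with $\nu\ge0$. Let $(w,\bar w)$ be the component of $D_\mu$ that contains the first component of $D_\nu$. Put $y=\alpha_i(\nu)-z_i(w)$, so that $0\le y\le p(\nu)-w$. We have
$$g_i(\alpha_i(\nu))-g_i(z_i(w))=g(z(w)+ye_i)-k(w)\ge k(w+y)-k(w)\ge\mu y.$$
The corresponding increment of $\hat g_i$ is at most $\nu y$, since $G_i^\lambda(\alpha_i(\nu))=0$ for $\lambda\ge\nu$. Thus
$$\delta_i(\nu)\ge\delta_i(\mu)-(\nu-\mu)(p(\nu)-p(\mu)).$$
Summing over the levels $-\varepsilon,0,\varepsilon,\dots,\lambda$ and letting $\varepsilon\to0$ gives $\delta_i(\lambda)\ge0$. These numbers sum to zero over $i$, so all of them vanish. ∎

**Proof of Theorem 2.2** Suppose that (C1) and (C2) hold. Apply Lemma 2.1 to $D_\lambda$, $l(\lambda)$ and $\alpha(\lambda)$, and integrate over $\lambda\ge0$. This gives
$$\rho_k[X]\le\sum_i\rho_{\hat g_i}[Y_i]\le\sum_i\rho_{g_i}[Y_i].\tag{10}$$

Conversely, assume (7). Lemma 3.3 gives (C1). Fix $i$ and $x\in(0,1]$. We must prove $d_i(x)\ge0$.

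1) *Choice of levels.* Suppose that $x\in\overline{P_i^\lambda}$ for arbitrarily large $\lambda$. For each such $\lambda$, Lemma 3.4 provides a zero of $d_i$ in $[x-|D_\lambda|,x]$. Since $|D_\lambda|\to0$, $g_i$ is increasing and $\hat g_i$ is continuous, we get $d_i(x)\ge0$.

Otherwise, for every $\varepsilon>0$ there are levels $\nu\ge0$ and $\mu=\nu-\varepsilon$ with
$$x\in\overline{P_i^\mu},\qquad x\notin\overline{P_i^\nu}.$$
Put $H=\int_\nu^\infty G_i^\lambda\,d\lambda$ and $Q(F)=\int_F(k'-\nu)_+$. For $y\le x$,
$$\hat g_i(x)-\hat g_i(y)\le\nu(x-y)+H(x)-H(y).$$
It therefore suffices to find $y\le x$ with $d_i(y)=0$ and
$$g_i(x)-g_i(y)\ge\mu(x-y)+H(x)-H(y)-\varepsilon,\tag{11}$$
because then $d_i(x)\ge-2\varepsilon$.

2) *Preliminary estimates.* The component of $\overline{P_i^\mu}$ containing $x$ has the form $[x_0,x_0+|E|]$. Here $E$ is the corresponding component of $D_\mu$ if $i$ leads at $\mu$, and $E=D_\mu$ otherwise. In both cases $z_i(w)=x_0$ at all valleys $w$ of $E$. For $F\subseteq E$,
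$$\kappa(F)\ge\mu|F|+Q(F).\tag{12}$$

Let $w$ be a valley of a level $\theta\le\nu$. If party $j$ does not lead at $\theta$, then $z_j(w)=\alpha_j(\theta)$, so $G_j^\lambda(z_j(w))=0$ for $\lambda\ge\nu$. By Lemma 3.3(d),
$$H(z_i(w))=\begin{cases}Q([0,w]),&\text{if $i$ leads at }\theta,\\0,&\text{otherwise.}\end{cases}\tag{13}$$
Also $H\le Q([0,1])$. Apply (13) at the first valley of $E$ and, if there is one, at the first $\mu$-valley after $E$. This gives
$$H(x_0)=Q([0,\inf E]),\qquad H(x)\le H(x_0)+Q(E).\tag{14}$$

Let $C_r=(w_r,\bar w_r)$, $r=1,\dots,m$, be the components of $E$ that meet $D_\nu$, in increasing order; possibly $m=0$. Let $v_r$ be the first $\nu$-valley in $[w_r,\bar w_r)$, and put $L=\sum_r|C_r|$.

3) *The cases $x\ge x_0+L$ and $x\le z_i(v_1)$.* Apply Lemma 3.2 to the points $z(w)$ at the valleys of $E$. Any union $F$ of initial segments of the components of $E$ is admissible. If $|F|=x-x_0$, then (12) gives
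$$g_i(x)-g_i(x_0)\ge\mu(x-x_0)+Q(F).$$
If $x\ge x_0+L$, choose $F$ to contain every $C_r$, so that $Q(F)=Q(E)$. If $x\le z_i(v_1)$, then (13) and (14) give $H(x)\le Q([0,v_1])=H(x_0)$. In both cases (11) holds with $y=x_0$.

From now on, $m\ge1$ and $z_i(v_1)<x<x_0+L$.

4) *Party $i$ leads at $\nu$.* Then $m=1$. Indeed, $m\ge2$ would mean that $i$ does not lead at $\mu$, contrary to Lemma 3.3(b).

Let $C'=(v,\bar v)$ be the last component of $D_\nu$ in $C_1$ for which $y:=z_i(v)\le x$. Since $x\notin\overline{P_i^\nu}$, we have $x-y>|C'|$. Moreover $H(x)-H(y)\le Q(C')$. This follows from (13) at the next $\nu$-valley in $C_1$, or from (13) and (14) if there is none.

Since $x<x_0+|C_1|$, we can write $x-y=\ell_1+\ell_2$ with
$$0\le\ell_1\le v-w_1-(y-x_0),\qquad |C'|\le\ell_2\le\bar w_1-v.$$
Apply Lemma 3.2 to $z(w_1)\le z(v)$ with these lengths. The resulting set satisfies $C'\subseteq F\subseteq E$, so (12) gives (11).

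5) *Party $i$ does not lead at $\nu$.* Put $y=\alpha_i(\nu)=x_0+\Delta$. Then $x-y>|D_\nu|$. Since $z(w_r)\le z(v_r)$, we have $0\le\Delta\le v_r-w_r$ for every $r$. In particular $m\Delta\le1$. Put $b=v_m-w_m-\Delta$.

For $t\in[w_m,v_m]$ and $z\in M(t)$, Lemma 3.1(a) gives $z(w_m)\le z\le z(v_m)$. Call the number $\sigma=z_i-x_0$ *available*. It satisfies
$$0\le\sigma\le\Delta,\qquad t-w_m-b\le\sigma\le t-w_m.\tag{15}$$
The numbers $0$ and $\Delta$ are available. From $g(z-\sigma e_i)\ge k(t-\sigma)$ we obtain
$$g_i(x_0+\sigma)-g_i(x_0)\le k(t)-k(t-\sigma)\le\nu\sigma.$$
Hence, for every $r$ and every available $\sigma$,
$$g(z(w_r)+\sigma e_i)-k(w_r+\sigma)\le\varepsilon\Delta.\tag{16}$$

We shall apply Lemma 3.2 to a chain consisting of at most $m$ vectors of the form (16), followed by exact minimizers. Its last vector will have $i$th coordinate $y$, and its set $F$ will satisfy
$$D_\nu\cap E\subseteq F\subseteq E,\qquad |F|=x-y.\tag{17}$$
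Then (12), (14) and (16) give (11).

(a) Suppose $x-y\le L-m\Delta$. By continuity, there is $c\in[0,1]$ such that
$$F=\Big((0,c)\cap\bigcup_r(w_r+\Delta,\bar w_r)\Big)\cup(D_\nu\cap E)$$
has measure $x-y$. The left endpoints of its components are some points $w_r+\Delta<c$, followed by some $\nu$-valleys $v\ge c$. Attach to them the vectors $z(w_r)+\Delta e_i$ and $z(v)$, respectively.

All these vectors have $i$th coordinate $y$, and they form a chain by Lemma 3.3(a). The length allowed in Lemma 3.2 is therefore the whole distance to the next left endpoint. So $F$ is admissible.

(b) Otherwise $x-x_0=L-s$ with $0<s<(m-1)\Delta$. Write $s=a\Delta+s'$ with an integer $0\le a\le m-2$ and $0\le s'<\Delta$. Using (15) at $t=w_m+s'$, we find available numbers $\sigma_1\le\cdots\le\sigma_{m-1}$ and $\eta\in[0,b]$ with $\sum_r\sigma_r+\eta=s$.

Take the chain
$$z(w_1)+\sigma_1e_i,\ \dots,\ z(w_{m-1})+\sigma_{m-1}e_i,\quad z(w_m)+\Delta e_i,\quad z(v_m),$$
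with respective lengths
$$|C_1|-\sigma_1,\ \dots,\ |C_{m-1}|-\sigma_{m-1},\quad b-\eta,\quad \bar w_m-v_m .$$
The coordinates other than $i$ increase in total by $w_{r+1}-w_r$ at step $r<m$, and by $b$ at step $m$. The lengths are thus admissible. They sum to $L-\Delta-s=x-y$, and (17) holds.

This proves (11) in all cases, and hence (C2). ∎

**Proof of Theorem 2.3** (i) By Theorem 2.2, it is enough to assume (C1), (C2) and $V(X)=\rho_k[X]$ for $X=1-U$, and to deduce (C3).

The joint laws of treaties for this loss form a weakly compact set. The cost is lower semicontinuous, by the portmanteau theorem, left-continuity and Fatou's lemma. So an optimal treaty exists. For it, (10) is an equality. Hence both inequalities in (4) are equalities for $D=D_\lambda$ at almost every $\lambda\in[0,\lambda^*)$.

Fix such a level and use the notation of Lemma 2.1, writing $N_\lambda$ for $N$. Relations between events are understood almost surely. For almost every $t\in D_\lambda$ we have $q_{X'}(t-A)=1-t$, and thus
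$$\{U<t\}\subseteq N_\lambda\cup\{X'>1-t\},\qquad P(N_\lambda)\le A,\qquad P(X'>1-t)\le t-A.$$
The union must be disjoint and equal to $\{U<t\}$. It follows that $P(N_\lambda)=A$ and $N_\lambda\subseteq\{U<p(\lambda)\}$.

Let $w>p(\lambda)$ be a $\lambda$-valley. Letting $t\downarrow w$ gives $\{X'\ge1-w\}=\{U<w\}\setminus N_\lambda$, an event of probability $w-A$.

The second equality in (4) says that $q_{X'}=q_{Y_l}+c$ almost everywhere outside $D_\lambda-A$. This applies on an interval just to the left of $w-A$, so $P(Y_l+c\ge1-w)\ge w-A$. Since $Y_l+c\le X'$, we conclude that
$$\{U<w\}\setminus N_\lambda=\{Y_l\ge1-w-c\}.\tag{18}$$

Now let $\mu<\nu$ be two such levels, and suppose that $D_\nu$ meets two components of $D_\mu$. By Lemma 3.3(b), they have the same leader $l$. There are a $\mu$-valley $w$ and a $\nu$-valley $v$ with $p(\nu)<w\le v$. If $w=v$, the conclusion of (C3) follows from (C1).

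If $w<v$, then (18) shows that $\{U<w\}\setminus N_\mu$ and $\{U<v\}\setminus N_\nu$ are upper level sets of $Y_l$, so they are nested. The second contains $\{w\le U<v\}$ and must therefore contain the first. As $N_\nu\subseteq\{U<w\}$, this gives $N_\nu\subseteq N_\mu$. Hence
$$\sum_{i\ne l}\alpha_i(\nu)\le\sum_{i\ne l}\alpha_i(\mu).$$
Since $\alpha$ is increasing, $\alpha_i(\nu)=\alpha_i(\mu)$ for all $i\ne l$.

The hypothesis of (C3) and the leader are preserved when $\mu$ and $\nu$ are increased slightly. Right-continuity of $\alpha$ therefore extends the conclusion to all levels.

(ii) Inequality (7) holds by Theorem 2.2, so Lemma 3.3 applies.

1) *Existence of $\gamma$.* Let $v<w\le t_0$, where $v$ is a $\nu$-valley and $w$ is a $\mu$-valley. We claim that $z(v)\le z(w)$. For $\nu\le\mu$, this is Lemma 3.3(a).

Suppose $\mu<\nu$. An interval just to the left of $w$ is disjoint from $D_\mu$, so the points $p(\lambda)$, $\lambda\ge\nu$, cannot approach $w$ strictly from below. As $w\le t_0$, we have $p(\lambda)\ge w$ for some $\lambda\ge\nu$. Thus $D_\nu$ meets components of $D_\mu$ on both sides of $w$. By (C3) and Lemma 3.3(b), $z(v)$ and $z(w)$ differ only in coordinate $l(\mu)$, which proves the claim.

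The closure of this chain, with its gaps filled linearly, defines $\gamma$.

2) *The vectors used by the treaty.* Put
$$\zeta(t)=\begin{cases}\gamma(t),&t\le t_0,\\ \gamma(\varphi(t))+(t-\varphi(t))e_{j(t)},&t>t_0.\end{cases}\tag{19}$$
We show that for $t<1$, some choice of $j(t)$ makes $\zeta(t)$ fit every level $\lambda\in[0,\lambda^*)$.

The point $t_0$ lies in the closure of every $D_\lambda$. So for $t\le t_0$, monotonicity of $\gamma$ gives (F1) or (F2).

For $t>t_0$, let $\Lambda=\operatorname{ess\,sup}_{(t,1)}k'$. Then $\varphi(t)=\sup_{\nu<\Lambda}p(\nu)$. If $\lambda\ge\Lambda$, then $\gamma(\varphi(t))\le\alpha(\lambda)$, and (F3) holds for any $j(t)$. If $\lambda<\Lambda$, there are two possibilities.

- For some $\nu\in(\lambda,\Lambda)$, the set $D_\nu$ lies in a single component $(w,\bar w)$ of $D_\lambda$. Then $w\le\varphi(t)<t<\bar w$, and (F1) holds for any $j(t)$.
- For every $\nu\in(\lambda,\Lambda)$, the set $D_\nu$ meets two components of $D_\lambda$. Then $l(\nu)=l(\lambda)$ for all these $\nu$. Consequently all levels $\lambda$ of this second kind have the same leader $l$, and we choose $j(t)=l$. Condition (C3) gives $\zeta(t)=\alpha(\lambda)+(t-p(\lambda))e_l$, which satisfies (F1) or (F2).

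3) *Optimality.* By Lemma 3.3(d), $\sum_i\hat g_i(z_i)\ge k(|z|)$ for all $z$, with equality at the vectors just constructed. Letting $t\uparrow1$ covers $t=1$. So the inf-convolution of the $\hat g_i$ is $k$, and the least minimizing index $j(t)$ also gives equality. By Lemma 5.1, the folded treaty costs $\rho_k[X]$. It is optimal by (10).

(iii) Necessity is part (i). Assume (C1)–(C3). By (10) and Lemma 5.1, it suffices to show that $\zeta(t)\in M(t)$ for some choice of $j(t)$. A dense set of $t$ is enough, because $M$ has a closed graph, $\gamma$ is continuous, $\varphi$ is right-continuous, and $\varphi(1)=\varphi(1-)$.

Each piece of $k$ is now strictly convex or strictly concave. Take $t$ in the interior of a piece, such that $\lambda_0=k'(t)$ exists and is not a one-sided derivative of $k$ at an endpoint of any piece. Only countably many $t$ are excluded.

For $\lambda$ near $\lambda_0$, the number of components of $D_\lambda$ is constant and their endpoints vary continuously. So do the minimizers at the valleys. The point $t$ is an endpoint of a component of $D_{\lambda_0}$, and of no component at any other level.

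Let $z\in M(t)$, and let $\zeta(t)$ be the vector constructed in (ii). If $t$ is a $\lambda_0$-valley, both vectors fit $\lambda_0$, so both equal $z(t)$.

Otherwise $t=\bar w$ for a component $(w,\bar w)$ of $D_{\lambda_0}$. Both vectors fit all other levels. Letting $\lambda\uparrow\lambda_0$ in (F1) shows that both are at least $z(w)$.

- If there is a next $\lambda_0$-valley $v$, letting $\lambda\downarrow\lambda_0$ in (F2) shows that both are at most $z(v)$. By (C1), only one vector of sum $t$ lies between $z(w)$ and $z(v)$. So $z=\zeta(t)$.
- If there is none, then $t>t_0$ and $\varphi(t)=p(\lambda_0)$. We know that $z\ge\alpha(\lambda_0)$. Letting $\lambda\downarrow\lambda_0$ in (F3) shows that at most one coordinate is strictly larger. So $z$ has the form (19). ∎

**Proof of Theorem 2.4** Write $h=g_{(1)}$. A comonotonic treaty $Y_i=f_i(X)$ costs $\int_0^\infty\sum_i f_i'(x)g_i(S_X(x))\,dx$, where $f_i'\ge0$ and $\sum_if_i'=1$. The minimum of this cost is $\rho_h[X]$. We must therefore show that (8) is equivalent to
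$$\rho_h\Big[\sum_iY_i\Big]\le\sum_i\rho_{g_i}[Y_i]\quad\text{for all }Y_i\ge0.\tag{20}$$

1) *Sufficiency.* For $0\le\lambda<\infty$, put
$$h_\lambda(x)=|\{h'>\lambda\}\cap[0,x]|,\qquad h_\lambda^*(x)=\min(x,|\{h'>\lambda\}|).$$
Let $h_\infty$ be the singular part of $h$, including its jumps, so that $h_\infty^*(x)=h_\infty(1)\mathbf 1_{\{x>0\}}$. Let $\pi$ be Lebesgue measure on $[0,\infty)$ plus a unit mass at $\infty$. By the layer-cake formula and regularity of measures,
$$h=\int h_\lambda\,d\pi,\qquad h^*=\int h_\lambda^*\,d\pi.$$
In particular $h^*$ is continuous on $(0,1]$. For any party $l$,
$$\rho_{h_\lambda}[X]\le\rho_{h_\lambda}[Y_l]+\sum_{i\ne l}\rho_{h_\lambda^*}[Y_i].\tag{21}$$
For finite $\lambda$, this is Lemma 2.1 with $A=0$. For $\lambda=\infty$, it follows from $X\le Y_l+\sum_{i\ne l}\operatorname{ess\,sup}Y_i$.

The set $I_\lambda=\{h_\lambda<h_\lambda^*\}$ is an interval, and it is open if $\lambda$ is finite. For $x\in I_\lambda$ we have $h(x)<h^*(x)$. If $x$ is not the right endpoint of $I_\lambda$, we even have $h(x+)<h^*(x)$. For finite $\lambda$, both claims hold because $h_\lambda(x)<h^*_\lambda(x)$ persists at slightly higher levels. For $\lambda=\infty$, they follow from the definition of $h_\infty^*$.

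By (8), each $x\in I_\lambda$ has exactly one party $c(x)$ with $g_{c(x)}(x)<h^*(x)$. This party is locally constant on $I_\lambda$. Indeed, for $y$ slightly below $x$ we have $g_{c(x)}(y)\le g_{c(x)}(x)<h^*(y)$. For $y\in I_\lambda$ slightly above $x$ and $i\ne c(x)$, we have $h(y)<h^*(x)\le g_i(y)$.

Let $l(\lambda)$ be the constant value of $c$ on $I_\lambda$, with $l(\lambda)=1$ if $I_\lambda$ is empty. It is measurable, since for finite $\lambda$ it can be read off at a rational point of $I_\lambda$.

Integrate (21) with $l=l(\lambda)$ against $\pi$. The distortion assigned to party $i$ is at most $h^*$ everywhere. At a point $x$ with $g_i(x)<h^*(x)$, it equals $h(x)$, because every $\lambda$ with $x\in I_\lambda$ has $l(\lambda)=i$. So it is at most $g_i$ everywhere, and (20) follows.

2) *Necessity for continuous distortions.* Fix $x>0$ and an integer $R\ge1$. Among the unions $E$ of at most $R$ closed intervals with $|E|=x$, maximize $\int_Edh$. Among the maximizers, choose one that minimizes $\int_Et\,dt$. Compactness permits both choices. Let $[a_r,b_r]$ be the nondegenerate components of $E$.

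Suppose $0<s<t$ are two of the left endpoints. For small $\delta$, replacing $[t,t+\delta]$ by $[s-\delta,s]$ lowers the second integral, so it must strictly lower the first. Thus
$$h(s-\delta)+h(t+\delta)>h(s)+h(t).$$
If different parties attained the minima $h(s)$ and $h(t)$, we could give them indicators of events with probabilities $s$ and $t$ and with intersection of probability $s-\delta$. This would violate (20). Hence one party $l$ satisfies $g_l(a_r)=h(a_r)$ for all $r$.

For $i\ne l$, take $Y_l=\sum_r\mathbf 1_{\{U<a_r\}}$, $Y_i=\mathbf 1_{\{U\in E\}}$ and all other shares zero. The total is $\sum_r\mathbf 1_{\{U<b_r\}}$ almost surely, so (20) gives $g_i(x)\ge\int_Edh$. Therefore $g_{(2)}(x)\ge\int_Edh$. Letting $R\to\infty$ proves (8).

3) *Necessity in general.* Use the Lipschitz distortions $g_i^L$ of Lemma 5.2, whose minimum is $h^L$. Split each share as $Y_i=R_i+Z_i$, as in that lemma. By (20),
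$$\rho_{h^L}\Big[\sum_iY_i\Big]\le\rho_h\Big[\sum_iR_i\Big]+L\sum_iE[Z_i]\le\sum_i\rho_{g_i^L}[Y_i].$$
Step 2 and $g_i\ge g_i^L$ now give $g_{(2)}\ge(h^L)^*$. Let $L\to\infty$ in each finite sum of increments in the definition of $h^*$. This yields (8). ∎

## 4 Conclusions

For continuous and piecewise convex or concave $k$, the layer formula is a lower bound exactly when it follows from a mixture of the inequalities (3). If $k$ also has no affine piece, the formula is exact precisely under (C1)–(C3). One folded treaty, specified by probability levels alone, is then optimal for every loss. For arbitrary left-continuous distortions, condition (8) decides whether comonotonicity can be imposed without cost.

If $k$ has affine pieces, every family that satisfies Assumption A and (2) still dominates a reduced family with the same value and a folded solution. Example 2.10 shows that the original family need not inherit (2) from its reduction. Apart from the case in Remark 2.5(2), this paper does not determine when it does.

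## 5 Appendix

Both lemmas use the following form of comonotonic additivity. If $W$ is uniform and $a:[0,\infty)\to[0,1]$ is Borel, then $\int_0^\infty\mathbf 1_{\{W<a(x)\}}dx$ has quantile function $u\mapsto\int_0^\infty\mathbf 1_{\{u<a(x)\}}dx$. By Fubini's theorem,
$$\rho_g\Big[\int_0^\infty\mathbf 1_{\{W<a(x)\}}dx\Big]=\int_0^\infty g(a(x))\,dx.\tag{22}$$

**Lemma 5.1** *For any distortions, the folded treaty* (6) *costs $\int_0^\infty g(\zeta(S_X(x)))\,dx$, with $\zeta$ given by* (19).

*Proof* Define
$$B_i(t)=\begin{cases}\{U<t,\ J=i\},&t\le t_0,\\ \{U<\varphi(t),\ J=i\},&t>t_0,\ j(t)\ne i,\\ \{U<\varphi(t),\ J=i\}\cup\{\varphi(t)\le U<t\},&t>t_0,\ j(t)=i.\end{cases}$$
For each $t$, these events partition $\{U<t\}$ and have probabilities $\zeta_i(t)$. The intervals $[\varphi(t),t)$ increase with $t$, so the set defining $\widetilde X$ is an initial interval of $[0,\infty)$. Hence $Y_i=\int_0^\infty\mathbf 1_{B_i(S_X(x))}dx$.

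For fixed $i$, the events of the first two types are nested subsets of $\{U<t_0,J=i\}$. Those of the third type contain this set and increase with $t$. Thus the $B_i(t)$ form a chain, and there is a uniform $W_i$ with $B_i(t)=\{W_i<\zeta_i(t)\}$ almost surely for each $t$. Now apply (22). ∎

The last lemma is essentially the solution of [1], in the randomized form needed here.

**Lemma 5.2** *For a distortion $g$ and $L>0$, put $g^L(t)=\min_{0\le s\le t}\{g(s)+L(t-s)\}$. Then $g^L$ is an $L$-Lipschitz distortion, and $g^L\uparrow g$ as $L\to\infty$. For all $R,Z\ge0$,*
$$\rho_{g^L}[R+Z]\le\rho_g[R]+L\,E[Z].$$
*Every $Y\ge0$ has a decomposition $Y=R+Z$ with $R,Z\ge0$ for which equality holds.*

*Proof* Monotonicity and the Lipschitz bound follow from the definition, and convergence follows from left-continuity. Since $q_{R+Z}-q_R\ge0$ and $(g^L)'\le L$, we have
$$\rho_{g^L}[R+Z]\le\rho_{g^L}[R]+L\,E[Z]\le\rho_g[R]+L\,E[Z].$$
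This holds first for bounded variables, and then in general by monotone convergence.

Finally, write $Y=q_Y(W)$ with $W$ uniform, and let $s(t)$ be the largest minimizer in the definition of $g^L(t)$. Put
$$R=\int_0^\infty\mathbf 1_{\{W<s(S_Y(y))\}}dy,\qquad Z=Y-R.$$
Then $0\le R\le Y$, and (22) gives $\rho_g[R]+L\,E[Z]=\rho_{g^L}[Y]$. ∎
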